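# A WISHART COMPARISON THEOREM FOR RANK-BASED CORRELATION MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Error bounds for rank-based estimators of a latent correlation matrix $\Sigma$ are usually derived one norm at a time. We prove a comparison that covers all norms. In the nonparanormal model, the error of the adjusted Spearman matrix has two parts. Under every even convex loss, the first is dominated by $C\|\Sigma\|$ times the error of the sample covariance matrix of standard normal data. The second has entries bounded by $C/n$. The same holds for the adjusted Kendall matrix in the transelliptical model, with $\|\Sigma\|^2$ in place of $\|\Sigma\|$. The dimension is unrestricted and $\Sigma$ may be singular. The main step is a decoupling inequality for the signs of a Gaussian vector, proved with the Kadison–Singer theorem. We also bound the spectral error of both estimators in terms of the effective rank, with no logarithmic factor. As an application, when $\log p\le n$, every generalized tapering estimator of Xue and Zou with a suitable bandwidth attains the normal-theory $\ell_1$ and $\ell_2$ rates over bandable matrices.

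**Key words and phrases:** Convex order, effective rank, Hanson–Wright inequality, Kendall's tau, nonparanormal model, Spearman's rho, tapering, transelliptical model.

## 1. Introduction

The theory of large covariance matrices rests on bounds for the error of the sample covariance matrix of normal data. Each procedure calls for its own norm. Thresholding uses the largest entry. Banding and tapering use operator norms of a band (Bickel and Levina (2008), Cai, Zhang, and Zhou (2010), Cai and Zhou (2012)). Masked estimators use the operator norm of a Schur product (Levina and Vershynin (2012)). Two semiparametric models carry these procedures beyond normal data.

> **The nonparanormal and transelliptical models:** *Let $\Sigma$ be a $p\times p$ correlation matrix. The vector $X$ is transelliptical if, for some unknown strictly increasing functions $f_1,\ldots,f_p$,*
> $$(f_1(X_1),\ldots,f_p(X_p))^T=\Sigma^{1/2}V,\tag{1.1}$$
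> *where $V$ is spherically symmetric and $\Pr(V=0)=0$. It is nonparanormal if $V\sim N_p(0,I)$.*

In these models $\Sigma$ is estimated by a sine transform of a matrix of rank correlations (Liu et al. (2012), Xue and Zou (2012), Han and Liu (2017)). That estimator is not an average of independent sub-Gaussian outer products, so the normal-theory inequalities do not apply to it. Xue and Zou (2014) identified this obstacle in their study of rank-based tapering. It is the reason they left the optimality of their estimator under the $\ell_1$ and $\ell_2$ norms undecided.

Later work recovered some of the inequalities. Write $r=p/\|\Sigma\|$ for the effective rank. Wegkamp and Zhao (2016) and Han and Liu (2017) bounded the spectral error of the Kendall estimator with leading term $\|\Sigma\|(r\log p/n)^{1/2}$. For nonparanormal data, Mitra and Zhang (2014) obtained the leading term $\|\Sigma\|(p/n)^{1/2}$, which drops the logarithm but loses the effective rank. They also obtained the optimal $\ell_2$ rate for the taper of Cai, Zhang, and Zhou (2010). To treat sparse submatrices, Han and Liu (2017) assumed a sign sub-Gaussian condition and verified it in special cases. Barber and Kolar (2018) proved a version of that condition whose constant is the condition number of $\Sigma$. For normal scores, Zhao (2026) gives a sharp entrywise comparison with the latent sample correlation matrix.

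Mitra and Zhang (2014) raised the general question of whether a rank-based matrix can replace the latent sample covariance matrix in an arbitrary procedure. We answer it for every guarantee that is proved by bounding a seminorm of the error. Apart from a remainder of order $1/n$, the rank-based error is dominated under all even convex losses by a multiple of a centered white Wishart matrix. The multiple depends only on the largest eigenvalue of $\Sigma$. The remainder can be dropped whenever the seminorm is unaffected by reversing the signs of variables, as is the case for all the norms above. A second theorem gives the leading term $\|\Sigma\|(r/n)^{1/2}$ for the spectral error, improving both earlier bounds.

No lower bound on the eigenvalues is assumed. This is the main difficulty, and it matters in applications because bandable classes contain singular matrices. Even the tridiagonal matrix with off-diagonal entries $0.5$, used in the simulations of Xue and Zou (2014), has condition number of order $p^2$.

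Section 2 defines the estimators. Section 3 states the comparison theorems, and Section 4 applies them to tapering and to sparse eigenvalues. Section 5 discusses their limits. All proofs are in the appendix.

## 2. Methodology

Throughout, $n\ge3$ and $p\ge2$. Let $x_1,\ldots,x_n$ be independent copies of $X$, and put $s_{ab}=\operatorname{sign}(x_a-x_b)$, with the sign taken coordinatewise. Kendall's matrix and Spearman's matrix are
$$\hat T=\frac1{n(n-1)}\sum_{a\ne b}s_{ab}s_{ab}^T,\qquad \hat R=\frac{(n-2)\hat U+3\hat T}{n+1},\tag{2.1}$$
where $\hat U$ is the average of $3s_{ab}s_{ac}^T$ over ordered triples of distinct indices.

The difference of two independent copies of $V$ is spherically symmetric and almost surely nonzero. Under (1.1), $s_{ab}$ therefore has the law of $\operatorname{sign}(Z)$, where $Z\sim N_p(0,\Sigma)$. With functions applied entrywise, $\mathrm E\hat T=(2/\pi)\arcsin\Sigma$. In the nonparanormal model also $\mathrm E\hat U=(6/\pi)\arcsin(\Sigma/2)$.

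Let $q=\|\Sigma\|$ be the spectral norm of $\Sigma$. We treat three estimators together, each with a factor $\kappa$.

- **(S)** The data are nonparanormal, $\hat\Sigma=2\sin(\pi\hat R/6)$, and $\kappa=q$.
- **(K)** The data are transelliptical, $\hat\Sigma=\sin(\pi\hat T/2)$, and $\kappa=q^2$.
- **(Q)** The data are independent copies $y_1,\ldots,y_n$ of $\operatorname{sign}(Z)$, $\hat\Sigma=\sin\{\pi(2n)^{-1}\sum_ay_ay_a^T\}$, and $\kappa=q^2$.

Case (S) is the estimator of Xue and Zou (2014). Case (Q) is the one-bit estimator studied by Dirksen, Maly, and Rauhut (2022).

Our benchmark is the white Wishart matrix $W_n=n^{-1}\sum_{a=1}^ng_ag_a^T$, where the $g_a$ are independent $N_p(0,I)$ vectors. Remainders are measured by the polytope
$$\mathcal K=\operatorname{conv}\{\pm(xx^T-I):x\in\{-1,1\}^p\}.$$
Its members have entries in $[-1,1]$ and spectral norm at most $p$.

## 3. Theoretical Properties

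We write $|v|$ for the Euclidean norm, $\|M\|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and $\|Y\|_{L^t}=(\mathrm E|Y|^t)^{1/t}$. The letters $g,g'$ denote independent standard normal vectors. Unless stated otherwise, $c$ and $C$ are positive absolute constants. A random vector $Y$ is *$q$-sub-Gaussian* if $\mathrm E\exp(v^TY)\le\exp(q|v|^2/2)$ for all $v$.

The first result concerns a single vector of signs.

**Theorem 1.** *Let $\Sigma$ be any correlation matrix, $Z\sim N_p(0,\Sigma)$ and $s=\operatorname{sign}(Z)$.*

(i) *The vector $s$ is $q$-sub-Gaussian.*

(ii) *For every even convex function $F$ on the symmetric matrices,*
$$\mathrm EF(ss^T-\mathrm Ess^T)\le \mathrm EF\{Cq^2(gg^T-I)\}.$$

Part (i) implies that, for unit $v$ and $|\lambda|\le c/q$,
$$\mathrm E\exp[\lambda\{(v^Ts)^2-\mathrm E(v^Ts)^2\}]\le\exp(C\lambda^2q^2).$$
This is the sign sub-Gaussian property that Han and Liu (2017) had to assume. It is a short consequence of a Gaussian Hölder inequality of Chen, Dafnis, and Paouris (2015).

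Part (ii) takes more work. It contains a Hanson–Wright inequality for signs. Taking $F(M)=\cosh\{\lambda\operatorname{tr}(QM)\}$ gives, for symmetric $Q$,
$$\Pr(|s^TQs-\mathrm Es^TQs|>t)\le2\exp\Big\{-c\min\Big(\frac{t^2}{q^4\|Q\|_F^2},\frac t{q^2\|Q\|}\Big)\Big\}.$$
Section 5 shows that this does not follow from sub-Gaussianity.

Our main result is the following.

**Theorem 2.** *In each of the cases (S), (K) and (Q), for every $n$, $p$ and $\Sigma$, there is a decomposition $\hat\Sigma-\Sigma=A+B$ such that $B\in(C/n)\mathcal K$ almost surely and*
$$\mathrm EF(A)\le\mathrm EF\{C\kappa(W_n-I)\}\tag{3.1}$$
*for every even convex function $F$ on the symmetric matrices.*

The decomposition does not depend on $F$, and the bound on $B$ is deterministic. A Taylor expansion of the sine would instead give a random remainder whose usual entrywise bound is of order $\log p/n$.

The factor $\kappa=q$ in case (S) has the right order. Let $\Sigma$ consist of two independent groups of $q$ identical variables, and let $F(M)$ be the absolute value of the sum of one off-diagonal block. Then $\mathrm EF(\hat\Sigma-\Sigma)$ is of order $q^2/\sqrt n$, while $F(B)\le Cq^2/n$ and $\mathrm EF(W_n-I)\le q/\sqrt n$.

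Call a seminorm $N$ *sign-invariant* if $N(DMD)=N(M)$ for every diagonal matrix $D$ with diagonal entries $\pm1$. All $\ell_a\to\ell_b$ operator norms, Schatten norms and entrywise $\ell_a$ norms are sign-invariant. The property is preserved by applying a fixed mask and by maximizing over a family of masks.

**Corollary 1.** *Let $N$ be a seminorm on the symmetric matrices. Put $\rho_N=0$ if $N$ is sign-invariant, and $\rho_N=n^{-1}\max_{M\in\mathcal K}N(M)$ otherwise. In each of the three cases the following hold.*

(i) *For all $t\ge1$,*
$$\|N(\hat\Sigma-\Sigma)\|_{L^t}\le C\kappa\|N(W_n-I)\|_{L^t}+C\rho_N.$$

(ii) *If $0<\epsilon\le e^{-6}$ and $\Pr\{N(W_n-I)>a\}\le\epsilon$, then*
$$\Pr\{N(\hat\Sigma-\Sigma)>C\kappa a+C\rho_N\}\le\epsilon.$$

(iii) *Let $S_n=\Sigma^{1/2}W_n\Sigma^{1/2}$ be the sample covariance matrix of normal data. If $\lambda_{\min}(\Sigma)>0$, then (i) and (ii) hold with $S_n-\Sigma$ in place of $W_n-I$ and $\kappa/\lambda_{\min}(\Sigma)$ in place of $\kappa$.*

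Thus, when $\|\Sigma\|$ is bounded, any sign-invariant error bound for standard normal data holds for the rank-based estimators, up to a constant and at the same confidence level.

When $\|\Sigma\|$ is large, a white benchmark is wasteful. For the spectral norm we have a sharper bound, with the same dependence on $\Sigma$ in all three cases.

**Theorem 3.** *Let $r=p/\|\Sigma\|$. In each of the cases (S), (K) and (Q), for every $t\ge1$,*
$$\big\|\,\|\hat\Sigma-\Sigma\|\,\big\|_{L^t}\le C\|\Sigma\|\Big(\sqrt{\frac{r+t}n}+\frac{r+t}n\Big).\tag{3.2}$$
*The same bound holds for $\|\hat\Sigma-\Sigma\|$ with probability at least $1-e^{-t}$.*

Koltchinskii and Lounici (2017) showed that $\mathrm E\|S_n-\Sigma\|$ is of exact order $\|\Sigma\|(\sqrt{r/n}+r/n)$. Hence
$$\mathrm E\|\hat\Sigma-\Sigma\|\le C\,\mathrm E\|S_n-\Sigma\|$$
for every correlation matrix, with no condition on its eigenvalues.

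## 4. Applications

### 4.1. Generalized tapering

Consider the correlation matrices in
$$\mathcal F_\alpha=\Big\{\Sigma:\max_j\sum_{i:|i-j|>k}|\sigma_{ij}|\le\tau_0k^{-\alpha}\text{ for all }k\ge1\Big\}.$$
Following Xue and Zou (2014), let $w=(w_{ij})$ be any weights in $[0,1]$ with $w_{ij}=1$ for $|i-j|\le\lfloor k/2\rfloor$ and $w_{ij}=0$ for $|i-j|>k$.

**Theorem 4.** *Suppose that $\log p\le n$ and $2\le k\le n$. In each of the three cases, uniformly over $\Sigma\in\mathcal F_\alpha$ and over such weights,*
$$\mathrm E\|w\circ\hat\Sigma-\Sigma\|_{\ell_2}^2\le C\Big(\frac{k+\log p}n+k^{-2\alpha}\Big),$$
$$\mathrm E\|w\circ\hat\Sigma-\Sigma\|_{\ell_1}^2\le C\Big(\frac{k(k+\log p)}n+k^{-2\alpha}\Big),$$
*where $C$ depends only on $\alpha$ and $\tau_0$.*

With $k\asymp n^{1/(2\alpha+1)}$, the first bound is of order
$$n^{-2\alpha/(2\alpha+1)}+\frac{\log p}n.$$
With $k\asymp\min\{n^{1/(2\alpha+2)},(n/\log p)^{1/(2\alpha+1)}\}$, the second is of order
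$$n^{-\alpha/(\alpha+1)}+\Big(\frac{\log p}n\Big)^{2\alpha/(2\alpha+1)}.$$
These are the high-dimensional normal-theory minimax rates of Cai, Zhang, and Zhou (2010) and Cai and Zhou (2012). Xue and Zou (2014) had the bound $(\log p/n)^{\alpha/(\alpha+1)}$ for both norms.

### 4.2. Sparse eigenvalues

Each of the three models is closed under taking subvectors. Let $q_d=\max_{|J|=d}\|\Sigma_{JJ}\|$ and $L=d\log(ep/d)+t$, with $t\ge1$. Theorem 3 and a union bound give, with probability at least $1-e^{-t}$,
$$\max_{|J|=d}\|(\hat\Sigma-\Sigma)_{JJ}\|\le Cq_d\Big(\sqrt{\frac Ln}+\frac Ln\Big).$$
This is the deviation inequality used in sparse principal component analysis. It holds for all transelliptical distributions, with no sign sub-Gaussian assumption and no condition number.

## 5. Discussion

Theorem 1(i) extends to all bounded coordinatewise transformations of $Z$, as Lemma A.2 shows. Theorem 1(ii) does not. Let $p=2m$, let $\xi,\xi_1,\ldots,\xi_m$ be independent standard normal variables, and put
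$$Z_j=\xi_j,\qquad Z_{m+j}=\frac{\xi_j+\xi/\sqrt m}{\sqrt{1+1/m}}.$$
Then $\|\Sigma\|\le3$. The variables $h_j=\sin(\sqrt m\,\xi_j)$ and $h_{m+j}=\sin(\sqrt m\,\xi_j+\xi)$ are bounded odd functions of single coordinates, so they form a sub-Gaussian vector. Given $\xi$, the sum $\sum_jh_jh_{m+j}$ has mean $m(1-e^{-2m})(\cos\xi)/2$. Its variance is therefore of order $m^2$, whereas Wishart domination would force order $m$. The proof for signs has to use the fact that the sign function has only one jump.

We do not know whether $q^2$ can be replaced by $q$ in cases (K) and (Q) of Theorem 2. The comparison also loses an absolute constant. It transfers rates and deviation bounds, but not limit distributions or exact efficiency.

## Appendix: Technical proofs

For integrable random vectors or matrices, write $X\preccurlyeq Y$ if $\mathrm EF(X)\le\mathrm EF(Y)$ for every convex $F$. We use the following consequences of Jensen's inequality.

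1. The order is preserved by linear maps, and $\mathrm E(Y\mid\mathcal G)\preccurlyeq Y$.
2. If $Y$ is symmetric in law and $X_i\preccurlyeq c_iY$, then $\sum_iX_i\preccurlyeq cY$ for every $c\ge\sum_i|c_i|$, whatever the dependence among the $X_i$.
3. If $X_i\preccurlyeq Y_i$ and each of the two families is independent, then $\sum_iX_i\preccurlyeq\sum_iY_i$.

For a square matrix $M$, let $M^\circ$ be $(M+M^T)/2$ with its diagonal set to zero. Put
$$\Xi_n=\Big(\frac1n\sum_{a=1}^ng_ag_a'^T\Big)^\circ.$$
The law of $\Xi_n$ is invariant under $\Xi\mapsto\pm D\Xi D$ for diagonal sign matrices $D$. Hence
$$M\circ\Xi_n\preccurlyeq\Xi_n\qquad\text{for }M\in\mathcal K.\tag{A.1}$$

Using the vectors $(g_a\pm g_a')/\sqrt2$, we can write $\Xi_n=(W_n-W_n')^\circ/2$ with two independent Wishart matrices. For symmetric $M$ we have $M^\circ=M-\mathrm E_D(DMD)$, where $D$ has independent random signs on its diagonal. So $\Xi_n$ is a combination of copies of $\pm(W_n-I)$ with total weight 2, and
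$$\mathrm EF(\Xi_n)\le\mathrm EF\{2(W_n-I)\}\qquad\text{for even convex }F.\tag{A.2}$$

The first lemma is due to van Handel (2025), who builds on a tensorization argument of J. Liu. We include its short derivation from the comparison theorem of Talagrand (2014). That theorem states that $\mathrm E\sup_{t\in T}t^TY\le C\,\mathrm E\sup_{t\in T}t^Tg$ for every 1-sub-Gaussian $Y$ and every finite set $T$, in any dimension.

**Lemma A.1.** *If $Y$ is $q$-sub-Gaussian, then $Y\preccurlyeq C\sqrt q\,g$.*

**Proof.** Take $q=1$. By monotone convergence it suffices to treat $F(y)=\max_b(t_b^Ty+m_b)$ with finitely many $b$. Let $Y_1,\ldots,Y_N$ be independent copies of $Y$, let $a_i$ be a maximizing index for $Y_i$, and put $\bar m=\mathrm Em_{a_1}$.

Fix $\epsilon>0$. Let $T_N$ be the set of vectors $(t_{b_1},\ldots,t_{b_N})$ with $\sum_im_{b_i}\ge N(\bar m-\epsilon)$. The sequence $(a_i)$ meets this constraint with probability tending to one, and $N^{-1}\sum_i\max_b|t_b^TY_i|$ is bounded in $L^2$. Therefore
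$$\mathrm EF(Y)-\bar m-o(1)\le\frac1N\mathrm E\sup_{T_N}\sum_it_{b_i}^TY_i\le\frac1N\mathrm E\sup_{T_N}\sum_it_{b_i}^T(Cg_i)\le\mathrm EF(Cg)-\bar m+\epsilon.$$
Let $N\to\infty$ and then $\epsilon\to0$. ∎

Suppose that $y$ is $\mathcal G$-measurable and $q$-sub-Gaussian, and that $x$ is $q$-sub-Gaussian conditionally on $\mathcal G$. Applying the lemma first to $x$ and then to $y$ gives
$$xy^T\preccurlyeq Cq\,gg'^T.\tag{A.3}$$

**Lemma A.2.** *Let $Z\sim N_p(0,\Sigma)$, where $\Sigma$ is a correlation matrix with $\|\Sigma\|\le q$. For measurable $h_j:\mathbb R\to[-1,1]$, the vector with coordinates $h_j(Z_j)-\mathrm Eh_j(Z_j)$ is $q$-sub-Gaussian.*

**Proof.** Since $q\operatorname{diag}(\Sigma)-\Sigma$ is positive semidefinite, Theorem 1 of Chen, Dafnis, and Paouris (2015), a form of the Brascamp–Lieb inequality, gives
$$\mathrm E\prod_j\psi_j(Z_j)\le\prod_j\{\mathrm E\psi_j(Z_j)^q\}^{1/q}$$
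for nonnegative measurable $\psi_j$. Take $\psi_j=\exp\{v_j(h_j-\mathrm Eh_j)\}$. By Hoeffding's lemma, the $j$th factor on the right is at most $\exp(qv_j^2/2)$. ∎

The next lemma treats two Gaussian vectors whose canonical correlations are at most $1/2$.

**Lemma A.3.** *Let $U$ and $V$ be centered jointly normal vectors whose covariance matrices have unit diagonal and norm at most $q$. Suppose that*
$$|\operatorname{Cov}(u^TU,v^TV)|\le\tfrac12\{\operatorname{Var}(u^TU)\operatorname{Var}(v^TV)\}^{1/2}\quad\text{for all }u,v.$$
*Then $s=\operatorname{sign}(U)$ and $t=\operatorname{sign}(V)$ satisfy $st^T-\mathrm Est^T\preccurlyeq Cq\,gg'^T$.*

**Proof.** By the assumption, there is a jointly normal pair $(U_0,V_0)$ with the same marginal laws as $(U,V)$ and twice the cross-covariance. Let $U_1$ and $V_1$ be copies of $U$ and $V$, independent of each other and of $(U_0,V_0)$. We may take $U=(U_0+U_1)/\sqrt2$ and $V=(V_0+V_1)/\sqrt2$.

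Put $a=2\Phi(U_0)-1$ and $b=2\Phi(V_0)-1$, where $\Phi$ is the standard normal distribution function. Then
$$st^T-\mathrm Est^T=(s-a)t^T+a(t-b)^T+(ab^T-\mathrm Eab^T).$$
By Lemma A.2, the vectors $a$, $b$ and $t$ are $q$-sub-Gaussian. So are $s-a$ given $(U_0,V_0,V_1)$ and $t-b$ given $(U_0,V_0)$. Thus (A.3), or its transpose, handles the first two terms.

For the third we use the Maurey–Pisier inequality (Pisier (1986), Theorem 2.2). It states that a smooth Lipschitz vector-valued map $H$ satisfies
$$H(g)-\mathrm EH(g)\preccurlyeq\frac\pi2\nabla H(g)g'.$$
Here it gives
$$ab^T-\mathrm Eab^T\preccurlyeq\frac\pi2\{(D_1U_0')b^T+a(D_2V_0')^T\}.$$
The pair $(U_0',V_0')$ is an independent copy of $(U_0,V_0)$. The diagonal matrices $D_1,D_2$ are functions of $(U_0,V_0)$ with entries in $[0,1]$. Given $(U_0,V_0)$, both $D_1U_0'$ and $D_2V_0'$ are $q$-sub-Gaussian, so (A.3) applies again. ∎

From now on we write $Z_j=\theta_j^Tg$, where $\theta_j$ is the $j$th column of $\Sigma^{1/2}$. Then $|\theta_j|=1$ and $\sum_j\theta_j\theta_j^T=\Sigma$. The following lemma allows arbitrarily strong correlation within pairs.

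**Lemma A.4.** *Let $s=\operatorname{sign}(Z)$, and let $\mathcal M$ be a set of disjoint pairs $e=\{j,k\}$. The vector $Y$ with coordinates $Y_e=s_js_k-\mathrm Es_js_k$, $e\in\mathcal M$, satisfies $Y\preccurlyeq C\sqrt q\,g$.*

**Proof.** If $|\sigma_{jk}|=1$ then $Y_e=0$, so we discard such pairs. Replacing $\theta_k$ by $-\theta_k$ where necessary, assume $0\le\sigma_{jk}<1$. Put
$$a_e=\frac{\theta_j+\theta_k}{|\theta_j+\theta_k|},\qquad b_e=\frac{\theta_j-\theta_k}{|\theta_j+\theta_k|},\qquad\xi_e=a_e^Tg,\qquad\eta_e=b_e^Tg.$$
Then $|a_e|=1$, $|b_e|\le1$ and $a_e^Tb_e=0$. Since $|\theta_j+\theta_k|^2\ge2$ and the pairs are disjoint,
$$\Big\|\sum_e(a_ea_e^T+b_eb_e^T)\Big\|\le q.\tag{A.4}$$

Almost surely $s_js_k=1-2I_{\{|\xi_e|\le|\eta_e|\}}$. Hence $Y=-2Y'-2Y''$, where
$$Y_e'=I_{\{|\xi_e|\le|\eta_e|\}}-\{2\Phi(|\eta_e|)-1\},\qquad Y_e''=2\Phi(|\eta_e|)-2\mathrm E\Phi(|\eta_e|).$$
By (A.4), $v^TY''$ is a $\sqrt q|v|$-Lipschitz function of $g$. Gaussian concentration shows that $Y''$ is $q$-sub-Gaussian.

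We write $v^TY'$ as a Gaussian divergence and bound its exponential moment by a change of variables, a device from analysis on Wiener space (Üstünel and Zakai (2000)). With $\phi=\Phi'$, let
$$f(x,z)=\frac{\Phi(x\wedge z)\{1-\Phi(x\vee z)\}}{\phi(x)}.$$
This continuous function solves Stein's equation $\partial_xf-xf=I_{\{x\le z\}}-\Phi(z)$. It satisfies $0\le f\le1$ and $|\partial_xf|\le1$ (Chen, Goldstein, and Shao (2011), Lemma 2.3).

It also satisfies $|\partial_zf|\le1$. Indeed, for $z<x$ we have $\partial_zf=\phi(z)\{1-\Phi(x)\}/\phi(x)$. This is at most $1/2$ if $x\ge0$, and at most 1 if $x<0$. The case $z>x$ is symmetric.

So $G(x,y)=f(x,|y|)-f(x,-|y|)$ is Lipschitz, with $|G|\le1$ and partial derivatives bounded by 2. Define the vector field
$$u(g)=\sum_ev_eG(\xi_e,\eta_e)a_e.$$
Its Jacobian matrix is, almost everywhere, $J=\sum_ev_ea_ec_e^T$, where $c_e=(\partial_xG)a_e+(\partial_yG)b_e$. Because $a_e^Tb_e=0$, Stein's equation gives
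$$\operatorname{tr}J-g^Tu=v^TY'.$$
By (A.4), $|c_e|^2\le8$ and $\|\sum_ec_ec_e^T\|\le8q$. It follows that
$$|u|^2\le q|v|^2,\qquad\|J\|_F^2\le8q|v|^2,\qquad\|J\|\le3q\max_e|v_e|.$$

Suppose first that $\max_e|v_e|\le1/(6q)$. Then $\|J\|\le1/2$, so $g\mapsto g+u(g)$ is a bi-Lipschitz bijection of $\mathbb R^p$. The change of variables formula gives
$$\mathrm E\big[\det(I+J)\exp(-g^Tu-|u|^2/2)\big]=1.$$
The power series of the logarithm gives $\log\det(I+J)\ge\operatorname{tr}J-\|J\|_F^2$. Hence $\mathrm E\exp(v^TY')\le\exp(9q|v|^2)$.

For general $v$, a coordinate with $|v_e|>1/(6q)$ contributes at most $|v_e|\le6qv_e^2$ to $v^TY'$. The same bound therefore holds for all $v$, and $Y'$ is $18q$-sub-Gaussian. Lemma A.1, applied to $Y'$ and to $Y''$, completes the proof. ∎

We need two forms of the Kadison–Singer theorem of Marcus, Spielman, and Srivastava (2015).

- **(KS1)** Suppose that $\|\sum_iu_iu_i^T\|\le\beta$ and $|u_i|^2\le\epsilon$ for all $i$. For each integer $l\ge1$, the indices can be split into $l$ parts, on each of which $\|\sum u_iu_i^T\|\le(\sqrt{\beta/l}+\sqrt\epsilon)^2$. This is their Corollary 1.5, after short vectors are added to make the sum equal to $\beta I$.
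- **(KS2)** For each $\epsilon>0$ there is an integer $l(\epsilon)$ with the following property. The indices of any symmetric matrix $M$ with zero diagonal can be split into $l(\epsilon)$ parts $J$ with $\|M_{JJ}\|\le\epsilon\|M\|$. This is their Theorem 6.1.

**Proof of Theorem 1.** Part (i) is a case of Lemma A.2. For (ii), put $\Delta=ss^T-\mathrm Ess^T$, which has zero diagonal. By (A.2), it suffices to prove
$$\Delta\preccurlyeq Cq^2\,\Xi_1.\tag{A.5}$$
Let $\delta=1/256$. Call a pair $(j,k)$ *weak* if $\sigma_{jk}^2\le\delta$ and *strong* otherwise. Split $\Delta=\Delta^{\rm w}+\Delta^{\rm s}$ accordingly.

*Step 1: strong pairs.* Since $\sum_k\sigma_{jk}^2=\theta_j^T\Sigma\theta_j\le q$, the graph of off-diagonal strong pairs has degree at most $q/\delta$. Greedy edge coloring splits it into at most $2q/\delta$ matchings.

Fix one matching, with adjacency matrix $M$. The entries of $\Xi_1$ on the matching are independent. Each has the law of a standard normal variable times an independent positive variable whose mean is an absolute constant. Lemma A.4 therefore gives $M\circ\Delta\preccurlyeq C\sqrt q\,M\circ\Xi_1$.

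Moreover $M=\mathrm E(xx^T-I)\in\mathcal K$, where $x$ is a vector of random signs that agree on matched pairs and are otherwise independent. Using (A.1) and summing over the matchings,
$$\Delta^{\rm s}\preccurlyeq Cq^{3/2}\,\Xi_1.$$

*Step 2: well-conditioned classes.* Apply (KS1) to the $\theta_j$ with $l=\lceil q\rceil$. The principal submatrix of $\Sigma$ on each part has norm at most 4. Subtract the identity from each such submatrix and apply (KS2) with $\epsilon=1/6$. This splits the indices into at most $Cq$ classes, on each of which the eigenvalues of $\Sigma$ lie in $[1/2,3/2]$.

Fix two classes $H$ and $J$, possibly equal. For every $j$,
$$\sum_{k\in J}\sigma_{jk}^2=\theta_j^T\Big(\sum_{k\in J}\theta_k\theta_k^T\Big)\theta_j\le\frac32.\tag{A.6}$$

*Step 3: random rectangles with small canonical correlations.* Form $J'\subset J$ by keeping each index with probability $\delta$, independently of one another and of $Z$. Let
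$$H'=\Big\{j\in H:\sum_{k\in J'}\sigma_{jk}^2\le5\delta\Big\}.$$
The matrix $\Sigma_{H'J'}$ has norm at most $3/2$, and its rows have squared length at most $5\delta$. Applying (KS1) to these rows splits $H'$ into $1/\delta$ parts $H''$ with
$$\|\Sigma_{H''J'}\|\le\tfrac32\sqrt\delta+\sqrt{5\delta}\le\tfrac14.$$
The covariance matrices of $Z_{H''}$ and $Z_{J'}$ have eigenvalues in $[1/2,3/2]$. So Lemma A.3 applies to this pair of vectors, with $3/2$ in place of $q$.

Write $P_J$ for the coordinate projection on a set $J$. Summing over the parts gives $P_{H'}\Delta P_{J'}\preccurlyeq Cgg'^T$ for every realization of $J'$. Averaging over $J'$ alone, we obtain
$$\bar\Delta:=\mathrm E_{J'}(P_{H'}\Delta P_{J'})\preccurlyeq Cgg'^T.\tag{A.7}$$
The entries of $\bar\Delta$ on $H\times J$ are $\delta\pi_{jk}\Delta_{jk}$, where $\pi_{jk}=\Pr(j\in H'\mid k\in J')$.

*Step 4: removing the weights.* Put $\pi_j=\Pr(j\in H')$. By (A.6) and Markov's inequality, $\pi_j\ge1/2$. If $(j,k)$ is weak, the sum defining $H'$ has mean at most $5\delta/2$ given $k\in J'$, so $\pi_{jk}\ge1/2$ as well.

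The covariance of $I_{\{j\in H'\}}$ and $I_{\{k\in J'\}}$ is $\delta(\pi_{jk}-\pi_j)$. The latter indicators are independent across $k$, so Bessel's inequality gives
$$\sum_{k\in J}(\pi_{jk}-\pi_j)^2\le\frac1{4\delta}.$$
On $H\times J$, let $m_{jk}=1/\pi_{jk}$ for weak pairs and $m_{jk}=0$ for strong pairs. Write $m_{jk}=1/\pi_j+e_{jk}$. For weak pairs, $|e_{jk}|\le4|\pi_{jk}-\pi_j|$. For strong pairs, $|e_{jk}|\le2$, and by (A.6) each row contains at most $3/(2\delta)$ of them. Thus $\sum_{k\in J}e_{jk}^2\le10/\delta$.

Let $y$ be uniform on $\{-1,1\}^J$. Khintchine's inequality states that $\mathrm E|v^Ty|\ge|v|/\sqrt2$. By the Hahn–Banach theorem there are functions $x_j(y)$, bounded by an absolute constant, with $\mathrm E\{x_j(y)y_k\}=e_{jk}$. Consequently
$$P_H\Delta^{\rm w}P_J=\frac1\delta\,m\circ\bar\Delta=\frac1\delta\Big[\operatorname{diag}(1/\pi_j)\,\bar\Delta+\mathrm E_y\{\operatorname{diag}(x(y))\,\bar\Delta\operatorname{diag}(y)\}\Big].$$
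For fixed diagonal matrices, $D_1gg'^TD_2\preccurlyeq\|D_1\|\|D_2\|gg'^T$. So (A.7) yields $P_H\Delta^{\rm w}P_J\preccurlyeq Cgg'^T$.

Sum over the at most $Cq^2$ ordered pairs of classes and apply the linear map $M\mapsto M^\circ$. This gives $\Delta^{\rm w}\preccurlyeq Cq^2\Xi_1$. Together with Step 1 it proves (A.5). ∎

**Proof of Theorem 2.** The set $\mathcal K$ is convex, symmetric and closed under entrywise products. If $u\in[-1,1]^p$, then $(uu^T)^\circ\in\mathcal K$, as one sees by taking independent signs with means $u_j$. Polarization then gives $(xy^T)^\circ\in2\mathcal K$ for all sign vectors $x,y$.

Define a kernel $H=\gamma(st^T)^\circ$ of $m$ observations as follows.

| Case | $m$ | $\gamma$ | $s$ | $t$ |
|---|---|---|---|---|
| (S) | 3 | 3 | $s_{12}$ | $s_{13}$ |
| (K) | 2 | 1 | $s_{12}$ | $s_{12}$ |
| (Q) | 1 | 1 | $y_1$ | $y_1$ |

Then $H$ and $M=\mathrm EH$ lie in $6\mathcal K$, and
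$$H-M\preccurlyeq C\kappa\,\Xi_1.\tag{A.8}$$
In cases (K) and (Q) this is (A.5). In case (S), let $z_1,z_2,z_3$ be the latent normal observations. The vectors $(z_1-z_2)/\sqrt2$ and $(z_1-z_3)/\sqrt2$ have covariance $\Sigma$ and cross-covariance $\Sigma/2$, so Lemma A.3 gives (A.8) with $\kappa=q$.

Let $U$ be the average of $H$ over all ordered $m$-tuples of distinct observations. Let $\varphi(x)=\sum_{k\ge1}c_kx^k$ be the sine function that defines $\hat\Sigma$. Off the diagonal, $\Sigma=\varphi(M)$. We treat each entrywise power $U^{\circ k}$ separately.

The matrix $U^{\circ k}$ is the average of $H_{I_1}\circ\cdots\circ H_{I_k}$ over all choices of $k$ tuples $I_1,\ldots,I_k$. The proportion of choices in which two tuples overlap is at most $(mk)^2/n$. If $mk\le n$, let $U_k$ be the average over the choices without overlap. If $mk>n$, let $U_k=M^{\circ k}$. In either case,
$$U^{\circ k}-U_k\in\frac{2(mk)^26^k}n\,\mathcal K.\tag{A.9}$$

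For independent copies $H_1,\ldots,H_k$ of $H$,
$$H_1\circ\cdots\circ H_k-M^{\circ k}=\sum_{l=1}^kM^{\circ(l-1)}\circ(H_l-M)\circ H_{l+1}\circ\cdots\circ H_k.$$
In the $l$th term, condition on $H_{l+1},\ldots,H_k$ and use (A.8) and (A.1). The sum is then dominated by $Ck6^k\kappa\,\Xi_1$.

Suppose that $mk\le n$, and put $n_k=\lfloor n/(mk)\rfloor\ge n/(2mk)$. By the representation of Hoeffding (1963), $U_k$ is an average, over permutations of the sample, of means of $n_k$ independent copies of $H_1\circ\cdots\circ H_k$. Also $n_k\Xi_{n_k}$ is a conditional expectation of $n\Xi_n$. Hence
$$U_k-M^{\circ k}\preccurlyeq Ck6^k\kappa\,\Xi_{n_k}\preccurlyeq Ck^26^k\kappa\,\Xi_n.$$
Define
$$A=\sum_kc_k(U_k-M^{\circ k}).\tag{A.10}$$
Since $\varphi$ is entire, $\sum_k|c_k|k^26^k<\infty$. Thus $A\preccurlyeq C\kappa\Xi_n$, and (A.2) gives (3.1).

It remains to bound $B=\hat\Sigma-\Sigma-A$. Both $\hat\Sigma$ and $\Sigma$ have unit diagonal. In cases (K) and (Q), $B=\sum_kc_k(U^{\circ k}-U_k)$, which lies in $(C/n)\mathcal K$ by (A.9).

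In case (S), $B$ has the additional term $\varphi(\hat R^\circ)-\varphi(U)$. By (2.1), $\hat R^\circ\in6\mathcal K$ and
$$\hat R^\circ-U=\frac{3(\hat T^\circ-U)}{n+1}\in\frac{21}n\mathcal K.$$
Telescoping gives $(\hat R^\circ)^{\circ k}-U^{\circ k}\in(21k6^{k-1}/n)\mathcal K$. The additional term therefore also lies in $(C/n)\mathcal K$. ∎

**Proof of Corollary 1.** Taking $F=N^t$ in (3.1) gives (i) for a general seminorm. Suppose that $N$ is sign-invariant, and let $\mathbf 1$ be the vector of ones. Then $N(B)\le(C/n)N(\mathbf 1\mathbf 1^T-I)$. If $\tilde g$ has coordinates $|g_j|$, two applications of Jensen's inequality give
$$n\,\mathrm EN(W_n-I)\ge\mathrm EN(gg^T-I)=\mathrm EN(\tilde g\tilde g^T-I)\ge\frac2\pi N(\mathbf 1\mathbf 1^T-I).$$
So $N(B)\le C\,\mathrm EN(W_n-I)$, and (i) holds with $\rho_N=0$.

Part (ii) follows by the standard passage from moments to tails. Write $\epsilon=e^{-3t}$ with $t\ge2$, and put $Y=N(W_n-I)$. We may assume that $Y$ is not almost surely zero. Hypercontractivity of vector-valued Gaussian chaos of order two (de la Peña and Giné (1999), Section 3.2) gives
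$$\|Y\|_{L^{2t}}\le\frac{2t-1}{t-1}\|Y\|_{L^t}\le3\|Y\|_{L^t}.$$
By the Paley–Zygmund inequality,
$$\Pr(Y>\|Y\|_{L^t}/2)\ge(1-2^{-t})^29^{-t}>\epsilon.$$
Hence $\|Y\|_{L^t}\le2a$. Now apply (i) and Markov's inequality with exponent $t$.

For (iii), let $\lambda=\lambda_{\min}(\Sigma)$ and write each normal observation as $\sqrt\lambda\,g_a$ plus an independent centered normal vector. Conditioning on the $g_a$ shows that $\lambda(W_n-I)\preccurlyeq S_n-\Sigma$. This gives the analogue of (i). The proof of (ii) is unchanged, since $S_n-\Sigma$ is also a Gaussian chaos of order two. ∎

The last lemma uses the variational method of Catoni and Giulini (2017) and Zhivotovskiy (2024). Sign vectors need not be sub-Gaussian relative to their own covariance with a uniform constant, so we use their fixed length instead.

**Lemma A.5.** *Let $(x_a,y_a)$, $1\le a\le N$, be independent copies of a pair $(x,y)$ of vectors in $\{-1,1\}^p$, each of which is $q$-sub-Gaussian. Put $r=p/q$. For $t\ge1$,*
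$$\Big\|\,\Big\|\frac1N\sum_ax_ay_a^T-\mathrm Exy^T\Big\|\,\Big\|_{L^t}\le Cq\Big(\sqrt{\frac{r+t}N}+\frac{r+t}N\Big).$$

**Proof.** For $\vartheta=(\vartheta_1,\vartheta_2)\in\mathbb R^{2p}$, let $h_\vartheta(x,y)=\lambda(x^T\vartheta_1)(y^T\vartheta_2)$. Let $\mu$ be the normal law with mean zero and covariance $I/r$. The Donsker–Varadhan formula and Markov's inequality show that, with probability at least $1-e^{-t}$,
$$\sum_a\int h_\vartheta(x_a,y_a)\,d\nu\le N\int\log\mathrm Ee^{h_\vartheta(x,y)}\,d\nu+\mathrm{KL}(\nu\|\mu)+t$$
simultaneously for all translates $\nu$ of $\mu$.

For unit vectors $u,v$, let $\nu$ have mean $(u,v)$. Then $\mathrm{KL}(\nu\|\mu)=r$, and the left side is $\lambda\sum_a(u^Tx_a)(v^Ty_a)$. Since $|x|^2/r=|y|^2/r=q$, Jensen's inequality bounds the integral on the right by
$$\log\mathrm E\exp\{\lambda(u^Tx+\sqrt q\,\zeta)(v^Ty+\sqrt q\,\zeta')\},$$
where $\zeta,\zeta'$ are standard normal variables independent of each other and of $(x,y)$.

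Both factors in the exponent are $2q$-sub-Gaussian. Their product has mean $u^T(\mathrm Exy^T)v$ and sub-exponential norm at most $Cq$. For $0<\lambda\le c/q$, the last display is thus at most $\lambda u^T(\mathrm Exy^T)v+C\lambda^2q^2$. Taking the supremum over $u$ and $v$ gives
$$\Big\|\frac1N\sum_ax_ay_a^T-\mathrm Exy^T\Big\|\le C\lambda q^2+\frac{r+t}{N\lambda}.$$
Choose $\lambda=(c/q)\min\{1,\sqrt{(r+t)/N}\}$, and integrate the resulting tail bound. ∎

**Proof of Theorem 3.** Use the decomposition of Theorem 2, with $A$ as in (A.10). First, $\|B\|\le Cp/n=Cqr/n$.

For $mk\le n$, the matrix $U_k$ is the off-diagonal part of the U-statistic with kernel $\gamma^kxy^T$, where
$$x=s_{I_1}\circ\cdots\circ s_{I_k},\qquad y=t_{I_1}\circ\cdots\circ t_{I_k},$$
and the tuples are disjoint. The symmetrization in the definition of $H$ can be omitted here, because in case (S) it only exchanges the last two indices of a tuple.

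The vector $s_{I_1}$ is $q$-sub-Gaussian by Theorem 1(i), and the other factors of $x$ are sign vectors independent of it. So $x$ is $q$-sub-Gaussian, and likewise $y$. Removing the diagonal at most doubles the spectral norm. Hoeffding's representation and Lemma A.5, with $N=n_k\ge n/(6k)$, now give
$$\big\|\,\|U_k-M^{\circ k}\|\,\big\|_{L^t}\le Ck3^kq\Big(\sqrt{\frac{r+t}n}+\frac{r+t}n\Big).$$
Multiply by $|c_k|$ and sum over $k$ to obtain (3.2). The probability bound follows from Markov's inequality. ∎

**Proof of Theorem 4.** On $\mathcal F_\alpha$ we have $q\le3+\tau_0$. Every absolute row sum and column sum of $w\circ\Sigma-\Sigma$ is at most $\tau_0\lfloor k/2\rfloor^{-\alpha}$, which bounds the bias in both norms.

The seminorm $N(M)=\|w\circ M\|$ is sign-invariant. By Corollary 1(i), it suffices to bound it at $W_n-I$. Split the indices into consecutive blocks of length $k$, the last possibly shorter. Then $w\circ(W_n-I)$ is block tridiagonal, so its norm is at most three times the largest norm of a block.

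For unit vectors $u$ and $v$, each supported on one block,
$$u^T\{w\circ(W_n-I)\}v=\frac1n\sum_a(g_a^TQg_a-\operatorname{tr}Q),\qquad Q=w\circ uv^T,\qquad\|Q\|_F\le1.$$
By Bernstein's inequality for Gaussian quadratic forms, this exceeds $C(\sqrt{x/n}+x/n)$ in absolute value with probability at most $2e^{-x}$. Take a union bound over at most $3p$ blocks and over $1/4$-nets of size at most $9^k$ for $u$ and for $v$. Since $k+\log p\le2n$, integration gives $\mathrm EN(W_n-I)^2\le C(k+\log p)/n$. Therefore
$$\mathrm E\|w\circ(\hat\Sigma-\Sigma)\|_{\ell_2}^2\le C\,\frac{k+\log p}n.$$
Each row and column of $w\circ(\hat\Sigma-\Sigma)$ has at most $2k+1$ nonzero entries, so its $\ell_1$ norm is at most $\sqrt{2k+1}$ times its $\ell_2$ norm. Adding the squared bias proves both bounds. ∎

## References

Barber, R. F. and Kolar, M. (2018). ROCKET: robust confidence intervals via Kendall's tau for transelliptical graphical models. *Ann. Statist.* **46**, 3422-3450.

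Bickel, P. and Levina, E. (2008). Regularized estimation of large covariance matrices. *Ann. Statist.* **36**, 199-227.

Cai, T., Zhang, C.-H. and Zhou, H. (2010). Optimal rates of convergence for covariance matrix estimation. *Ann. Statist.* **38**, 2118-2144.

Cai, T. and Zhou, H. (2012). Minimax estimation of large covariance matrices under $\ell_1$-norm (with discussion). *Statist. Sinica* **22**, 1319-1378.

Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer, Heidelberg.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* **280**, 643-689.

de la Peña, V. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer, New York.

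Dirksen, S., Maly, J. and Rauhut, H. (2022). Covariance estimation under one-bit quantization. *Ann. Statist.* **50**, 3538-3562.

Han, F. and Liu, H. (2017). Statistical analysis of latent generalized correlation matrix estimation in transelliptical distribution. *Bernoulli* **23**, 23-57.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13-30.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* **23**, 110-133.

Levina, E. and Vershynin, R. (2012). Partial estimation of covariance matrices. *Probab. Theory Related Fields* **153**, 405-419.

Liu, H., Han, F., Yuan, M., Lafferty, J. and Wasserman, L. (2012). High-dimensional semiparametric Gaussian copula graphical models. *Ann. Statist.* **40**, 2293-2326.

Marcus, A., Spielman, D. and Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* **182**, 327-350.

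Mitra, R. and Zhang, C.-H. (2014). Multivariate analysis of nonparametric estimates of large correlation matrices. arXiv:1403.6195.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. **1206**, 167-241. Springer, Berlin.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer, Heidelberg.

Üstünel, A. S. and Zakai, M. (2000). *Transformation of Measure on Wiener Space*. Springer, Berlin.

van Handel, R. (2025). On the subgaussian comparison theorem. arXiv preprint.

Wegkamp, M. and Zhao, Y. (2016). Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. *Bernoulli* **22**, 1184-1226.

Xue, L. and Zou, H. (2012). Regularized rank-based estimation of high-dimensional nonparanormal graphical models. *Ann. Statist.* **40**, 2541-2571.

Xue, L. and Zou, H. (2014). Rank-based tapering estimation of bandable correlation matrices. *Statist. Sinica* **24**, 83-100.

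Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.

Zhivotovskiy, N. (2024). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electron. J. Probab.* **29**.
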